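# Perfect Privacy for Exact Consensus on Real Values: What an Honest Majority Can Compute over Real-Valued and Digital Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy-preserving consensus algorithms reach the exact average of real initial values while concealing the values themselves. We ask which other functions can be reached exactly with perfect privacy, so that curious agents learn nothing beyond their own values and the result.

Suppose first that links carry exact real numbers, that at most $t<N/2$ of the $N$ agents are honest-but-curious, and that the digraph is strongly connected and stays weakly connected when any $t$ or fewer agents are deleted. We prove that every continuous function can then be computed with perfect privacy, exactly with probability one, in $12N^2+N$ iterations. No bound on the initial values is needed, but the algorithm uses infinite precision. In the same setting we characterize the privately computable Borel functions with finitely many values. The sign of the average is not among them.

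Suppose next that messages are finite strings. We prove that a smooth function satisfying a rank condition can be perfectly protected from single curious agents, on a neighborhood of a point, if and only if it is locally an invertible function of a sum. For scalar states on intervals, a scalar function with positive partial derivatives, and $N\ge3$, this characterization is global.

**Keywords:** Exact consensus, perfect privacy, real initial values, honest majority, unbalanced directed networks

## 1. Introduction

Many tasks in a multi-agent system require agreement on one function of the agents' initial values. The basic case is the average, which push-sum [2] computes on unbalanced digraphs. Sensor fusion, detection and learning call for other functions, such as averages with confidential weights, threshold tests and minimizers of a total loss.

Cheng, Xie, Yang, Lü and Li [1] ask two things of a private algorithm. Its limit should be exact, and an attacker should be unable to confine an initial value to any bounded range. For the average they achieve this with random mixing weights: the attacker's observations remain possible when two neighbors change their values by $+\delta$ and $-\delta$.

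It is natural to strengthen "remain possible" to "keep the same distribution", and to ask which functions allow such a guarantee. For finite inputs and an honest majority, every function does. We show that for real inputs the answer depends on the continuity of the function and on what a link can carry.

### 1.1. Related Works

Differential privacy is incompatible with exact average consensus [3]. Gupta, Katz and Chopra [4] obtain perfect privacy for the average of real values with a known bound, and note that their masks also apply to functions of a sum. Yu et al. [5] bound the leakage of exact maximum, median and trimmed-mean aggregation over wiretapped links. Work on secure multiplication of real numbers trades privacy against accuracy [6].

The completeness theorem of Ben-Or, Goldwasser and Wigderson [7] and of Chaum, Crépeau and Damgård [8] covers all functions on finite domains when $t<N/2$. Applying it to rounded values is not enough, since an approximation can disclose more than the exact result [9].

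Infinite domains behave differently. Chor, Geréb-Graus and Kushilevitz [10] showed that terminating protocols with finite messages cannot add arbitrary integers privately, even against one agent. Real secrets can be shared perfectly using real shares [11, 12], but this gives no method for computing on them. Indeed, Corollary 2 below shows that even the sign of a sum cannot be extracted privately. To our knowledge, no completeness theorem with perfect privacy was known for real inputs.

### 1.2. Main Contributions

i) **Completeness over real-valued links.** With an honest majority and the connectivity stated in the abstract, every continuous function is computable exactly, with probability one, and with perfect privacy (Theorems 1 and 2). The number of iterations depends neither on the function nor on the range of the values. The main device is a random bit whose bias encodes the exact result even when the coins of all but one agent are known.

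ii) **Functions with finitely many values.** In the same setting, such a Borel function is privately computable exactly when it has suitable non-private protocols with integer messages and boundedly many rounds (Theorem 3). Hence continuity cannot simply be dropped from i).

iii) **Digital links.** With finite messages, a smooth function satisfying a rank condition is perfectly private against single agents only if it is locally a reparametrized average (Theorem 4). An honest majority and pre-shared secrets do not help. Conversely, reparametrized averages need no honest majority.

*Notations:* For a set $\mathcal S$ of agents, $x_{\mathcal S}=(x_i)_{i\in\mathcal S}$, and $D_{\mathcal S}f$ is the Jacobian of $f$ in $x_{\mathcal S}$. We write $x_{-i}$ for all values except $x_i$, and $\mathbb Z_M$ for the integers modulo $M$. A *box* is a product of $N$ sets, one for each agent.

## 2. Preliminaries

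### 2.1. Graph Theory

The network is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$. Each agent knows $N$ and its own index. A set $\mathcal H\subsetneq\mathcal V$ is *non-separating* if $\mathcal V\setminus\mathcal H$ induces a graph that is connected when directions are ignored.

**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** $1\le t<N/2$, and every set of at most $t$ agents is non-separating.

### 2.2. Consensus Algorithms

Agent $i$ holds a value $x_i$ in an open, possibly unbounded, set $\mathcal X_i\subseteq\mathbb R^d$. A *rule* is a Borel map $f:\mathcal X=\prod_i\mathcal X_i\to\mathbb R^m$.

Agent $i$ also holds a random real seed $\omega_i$. The joint law of the seeds does not depend on $x$. Our algorithms use independent seeds, while our impossibility results allow any joint law.

In each iteration, an agent sends one message on each outgoing link and then forms an estimate $z_i(k)$. Messages and estimates are Borel functions of $x_i$, $\omega_i$ and the messages already received.

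Links are *real-valued* if messages are real numbers, as in [1, 4]. They are *digital* if messages are finite bit strings of unrestricted length. One real number encodes any countable family of bits in a Borel way, and we use this freely.

### 2.3. Privacy Concern

An *honest-but-curious coalition* $\mathcal H$ follows the algorithm and pools its information. Its *view* $\mathcal I_{\mathcal H}(x)$ consists of its initial values, its seeds and all messages it ever sends or receives. The other agents are *legitimate*. An *eavesdropper* is an outsider who reads every link and does not collude with any agent.

### 2.4. Performance Metric

**Output metric.** An algorithm is *exact* if $z_i(k)\to f(x)$ almost surely, for every $x$ and $i$.

**Privacy metric.** The *leakage* against $\mathcal H$ is the supremum of the total variation distance between the laws of $\mathcal I_{\mathcal H}(x)$ and $\mathcal I_{\mathcal H}(x')$, taken over all pairs with $x_{\mathcal H}=x'_{\mathcal H}$ and $f(x)=f(x')$. Privacy is *perfect* if the leakage is zero.

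## 3. Privacy-Preserving Consensus Algorithms

All communication goes through one masking routine, adapted from [4]. Let $\Gamma$ be a finite or countable product of finite cyclic groups, with its uniform (Haar) distribution.

**Protocol 1** (summation of $a_1,\dots,a_N\in\Gamma$ to agent $c$).

1. Each agent sends an independent uniform mask on each outgoing link.
2. Agent $j$ forms $v_j$ by adding its incoming masks to $a_j$ and subtracting its outgoing masks.
3. The values $v_j$ with $j\ne c$ are flooded. Agent $c$ computes $\sum_jv_j=\sum_ja_j$.

Under Assumption 1 this takes $N$ iterations. When all summands but one are zero, it delivers a message to $c$.

### 3.1. Real-Valued Links

We first describe a public conversation, and then evaluate it without anyone hearing it.

**Definition 1.** In a *$k$-round scheme*, the agents speak in the order $1,\dots,N$, repeated $k$ times. The $s$-th announcement is an integer $\mu_s(u)$. It is a Borel function of the speaker's data and of the history $u\in\mathbb N^{s-1}$, and is defined for every history. The output is the entry of a public table $T$ at the full history.

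A rule is *approximable* if there is one $k$ such that, for every $\varepsilon>0$, some $k$-round scheme with data $x_i$ outputs $f(x)$ to within $\varepsilon$ for all $x$.

**Remark 1.** Continuous rules are approximable with $k=2$. Exhaust each $\mathcal X_i$ by compact sets. In the first round, each agent names a compact set containing its value. On the product of these sets $f$ is uniformly continuous. In the second round, each agent names its cell in a sufficiently fine grid.

We use Shamir sharing [13] modulo a prime $p>N$. To *share* $a$, an agent draws a uniform polynomial of degree at most $t$ with constant term $a$. It delivers the value $[a]_j$ at $j$ to agent $j$ by Protocol 1. Let $\lambda_1,\dots,\lambda_N$ satisfy $P(0)=\sum_j\lambda_jP(j)$ whenever $\deg P<N$.

For a scheme with a table in $\mathbb Z_p$, put
$$T_{kN}=T,\qquad T_{s-1}(u)=T_s(u,\mu_s(u)).$$
The output of the scheme is $T_0$. The next protocol computes shares of these tables from the leaves to the root. Oblivious evaluation of finite protocol trees and branching programs appears in [14, 15].

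**Protocol 2** (hidden evaluation of a scheme). Every agent takes the public table as its share of $T_{kN}$. For $s=kN,\dots,1$, let $c$ be the $s$-th speaker, and do the following for all $u\in\mathbb N^{s-1}$ and $n\in\mathbb N$ in parallel.

1. Agent $c$ shares $e(u,n)=\mathbf 1\{n=\mu_s(u)\}$. Each agent $j$ shares a fresh uniform $r_j(u)\in\mathbb Z_p$. Adding these shares gives shares of $r(u)=\sum_jr_j(u)$.
2. The values $\lambda_j[e(u,n)]_j\big([T_s(u,n)]_j+[r(u)]_j\big)$ are summed to $c$.
3. Agent $c$ shares the total that it received for $n=\mu_s(u)$. Each agent subtracts its share of $r(u)$.

Finally, the values $\lambda_j[T_0]_j$ are summed to each intended recipient.

A scheme has only countably many outputs, so it cannot in general return $f(x)$. We let it return a random bit instead. Let $f$ be approximable with $k$ rounds, and define
$$\kappa(z)=\tfrac12+\tfrac1{3\pi}\arctan z,\qquad M_j=2^{(N+1)j+5}.$$
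Fix a component $f_\alpha$ and put $\varphi=\kappa\circ f_\alpha\in(1/3,2/3)$. For each $j\ge0$, choose a $k$-round scheme whose output $\varphi_j$ is a multiple of $1/M_j$ and satisfies $|\varphi_j-\varphi|\le1/M_j$.

**Protocol 3** (a $(k+2)$-round sampling scheme). The data of agent $i$ are $x_i$ and independent *coins*: an integer $A_i$ with $\Pr(A_i\ge j)=2^{1-j}$ for $j\ge1$, and uniform elements $U_{i,j}\in\mathbb Z_{M_j}$.

1. The agents announce the $A_i$. Let $J=\max_iA_i$.
2. They run the schemes for $\varphi_0,\dots,\varphi_J$ side by side, coding finite tuples as integers. This determines
$$\theta=\varphi_0+\sum_{j=1}^{J}c_j(\varphi_j-\varphi_{j-1}),\qquad c_j=1-\prod_{i=1}^N\big(1-2^{j-1}\mathbf 1\{A_i\ge j\}\big).\tag{1}$$
3. They announce the $U_{i,J}$. The output is $B=1$ if $(\sum_iU_{i,J}\bmod M_J)<M_J\theta$, and $B=0$ otherwise.

Random truncation of a telescoping series is a known way to remove bias [16]. The product in (1) keeps the estimate unbiased for a coalition that knows some of the truncation variables.

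**Algorithm 1** (approximable rules).

1. For each component $\alpha$, take countably many copies of Protocol 3 with independent coins.
2. Evaluate all copies in parallel by Protocol 2, with every agent as a recipient. Call the outputs $B_{\alpha,1},B_{\alpha,2},\dots$.
3. Each agent outputs $\kappa^{-1}\big(\lim_n\frac1n\sum_{l\le n}B_{\alpha,l}\big)$ as component $\alpha$, or $0$ if this is undefined.

### 3.2. Digital Links

**Definition 2.** A *generalized average* is a rule $f(x)=F\big(\sum_ig_i(x_i)\big)$, where the $g_i:\mathcal X_i\to\mathbb R^m$ are smooth and $F$ is a diffeomorphism between open subsets of $\mathbb R^m$.

The following algorithm supplies the sufficiency part of Theorem 4. It combines Protocol 1 with band-limited randomization, which was used for perfect secrecy in [17]. The Fejér kernel is
$$\mathcal K_L(u)=\sum_{|j|<L}\Big(1-\frac{|j|}L\Big)e^{2\pi\mathrm iju}=\frac{\sin^2\pi Lu}{L\sin^2\pi u}.$$

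**Algorithm 2** (generalized averages). In stage $n=1,2,\dots$, set $L=2^{5n}$ and $M=2L$. Perform steps 1 and 2 independently for each coordinate of the $g_i$.

1. Agent $i$ sets $\beta_i=2^{-n}g_i(x_i)$ and draws $Q_i\in\mathbb Z_M$ with $\Pr(Q_i=q)=\mathcal K_L(q/M-\beta_i)/M$.
2. The $Q_i$ are summed to every agent. Let $\hat S_n$ be $2^n$ times the representative of $\sum_iQ_i/M$ modulo $1$ in $[-\frac12,\frac12)$.
3. Each agent sets its estimate to $F(\hat S_n)$, or to $0$ if this is undefined.

Orthogonality of the characters of $\mathbb Z_M$ shows that the probabilities in step 1 sum to one, and that
$$\mathbb E\,e^{-2\pi\mathrm ijQ_i/M}=(1-|j|/L)\,e^{-2\pi\mathrm ij\beta_i},\qquad -L<j\le L.\tag{2}$$

## 4. Convergence Analysis

**Lemma 1.** *In Protocol 3, for every $x$ and every $\mathcal H\subsetneq\mathcal V$,*
$$\Pr(B=1\mid\text{coins of }\mathcal H)=\varphi(x).$$

*Proof.* Since $c_j=0$ for $j>J$, the sum in (1) may run over all $j\ge1$. We have $|c_j|\le2^{N(j-1)+1}$ and $|\varphi_j-\varphi_{j-1}|\le2/M_{j-1}$. The $j$-th term is therefore at most $2^{-j-2}$ in absolute value. Hence $|\theta-\varphi|\le\frac1{32}+\frac14<\frac13$, and $\theta\in(0,1)$.

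The $c_j$ are integers, so $M_J\theta$ is an integer. Given all the $A_i$ and the coins of $\mathcal H$, the residue $\sum_iU_{i,J}$ is uniform. Thus $B=1$ with conditional probability $\theta$.

For $i\notin\mathcal H$, the factor $1-2^{j-1}\mathbf 1\{A_i\ge j\}$ has mean zero and is independent of all other coins. So $c_j$ has conditional mean $1$ given the coins of $\mathcal H$. By dominated convergence, the conditional mean of $\theta$ is $\varphi_0+\sum_{j\ge1}(\varphi_j-\varphi_{j-1})=\varphi$. ∎

**Theorem 1.** *Let Assumption 1 hold.*

i) *If $t<N/2$, links are real-valued and $f$ is approximable with $k$ rounds, then in Algorithm 1 every agent outputs $f(x)$ with probability one after $3(k+2)N^2+N$ iterations. For continuous $f$, $12N^2+N$ iterations suffice.*

ii) *If $f$ is a generalized average, then Algorithm 2 uses digital links and is exact. Almost surely its error after $k$ iterations is $\mathcal O(2^{-k/N})$.*

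*Proof.* i) Suppose that the agents hold shares of $T_s$ of degree at most $t$. The products in step 2 of Protocol 2 lie on a polynomial of degree at most $2t<N$. Agent $c$ therefore receives
$$e(u,n)\big(T_s(u,n)+r(u)\big).\tag{3}$$
For $n=\mu_s(u)$ this equals $T_{s-1}(u)+r(u)$, so step 3 yields shares of $T_{s-1}$ of degree at most $t$. By induction, the recipients obtain $T_0$.

Lemma 1 with $\mathcal H=\emptyset$ and the strong law of large numbers show that the output is $f(x)$. Each of the $(k+2)N$ values of $s$ needs three successive layers of Protocol 1, and the final summation needs one more. This gives the iteration count. Remark 1 covers continuous $f$.

ii) We have $\mathcal K_L(u)\le1/(4L\operatorname{dist}(u,\mathbb Z)^2)$. Hence $\operatorname{dist}(Q_i/M-\beta_i,\mathbb Z)>4^{-n}$ has probability at most $2^{-n-2}$. By the Borel–Cantelli lemma, this happens only finitely often.

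Let $S=\sum_ig_i(x_i)$. Since $2^{-n}S\to0$, eventually no wrap-around occurs, and every coordinate of $\hat S_n-S$ is at most $N2^{-n}$ in absolute value. A stage takes $N$ iterations, and $F$ is locally Lipschitz. ∎

## 5. Privacy Analysis

### 5.1. Performance Against Honest-but-curious Attacks

**Lemma 2.** *In Protocol 1, the law of what a non-separating coalition $\mathcal H$ observes depends only on its own summands and, if $c\in\mathcal H$, on the total.*

*Proof.* Choose a spanning tree of the legitimate agents, ignoring directions, and condition on all masks outside it. Removing leaves one at a time shows that the map from the tree masks to the increments they cause is an isomorphism onto the zero-sum subgroup of $\Gamma^{\mathcal V\setminus\mathcal H}$.

Thus $(v_j)_{j\notin\mathcal H}$ is uniform subject to its sum. That sum is $\sum_{j\notin\mathcal H}a_j$ plus a signed sum of masks seen by $\mathcal H$. If $c\in\mathcal H$, it is determined by the total and the coalition's own data. If $c\notin\mathcal H$, then $v_c$ is withheld and the other coordinates are independent and uniform. ∎

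**Lemma 3.** *Let Assumptions 1 and 2 hold and let $|\mathcal H|\le t$. For fixed data of all agents, the law of what $\mathcal H$ observes in Protocol 2 depends only on the data of $\mathcal H$ and, if $\mathcal H$ contains a recipient, on $T_0$.*

*Proof.* The masks of Protocol 1 are fresh in each call and do not affect the totals. The coalition computes its own summands from its data, its random choices and earlier totals. By Lemma 2, it therefore suffices to consider its random choices and the totals delivered to it.

Fix $s$ and condition on everything that precedes the three steps for $s$. Shares dealt by members of $\mathcal H$ are already known to it. It receives two other kinds of totals.

First, it receives shares dealt by legitimate agents. For each shared element these are at most $t$ values, at nonzero points, of a polynomial with $t$ fresh uniform coefficients. They are uniform and independent of the element shared.

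Second, if $c\in\mathcal H$, it receives the array (3). This array vanishes except at the positions $(u,\mu_s(u))$, which $c$ knows, and there it equals $T_{s-1}(u)+r(u)$. Each $r(u)$ contains a fresh uniform summand from a legitimate agent, independent of the shares seen by $\mathcal H$. These entries are thus uniform and independent of each other and of those shares.

So the conditional law of the new observations depends only on what $\mathcal H$ already knows. Induction over the finitely many values of $s$ proves the claim up to the final summation, which delivers only $T_0$. ∎

**Theorem 2.** *Let Assumption 1 hold.*

i) *Under Assumption 2, for every approximable rule, and in particular for every continuous rule, Algorithm 1 is perfectly private against every coalition of at most $t$ agents.*

ii) *For every generalized average, Algorithm 2 is perfectly private against every non-separating coalition.*

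*Proof.* i) Given the agents' data, the parallel runs of Protocol 2 are independent. By Lemma 3, the view can be sampled from $x_{\mathcal H}$, the coins of $\mathcal H$ and the bits $B_{\alpha,l}$. The law of the coins does not depend on $x$. By Lemma 1, given these coins the bits are independent, with $\Pr(B_{\alpha,l}=1)=\kappa(f_\alpha(x))$. Hence the law of the view depends only on $x_{\mathcal H}$ and $f(x)$.

ii) By Lemma 2, the view can be sampled from $x_{\mathcal H}$ and the sums $\sum_{i\notin\mathcal H}Q_i$. These sums are independent across stages and coordinates. By (2), the Fourier transform of each depends on $x$ only through $\sum_{i\notin\mathcal H}g_i(x_i)$. Since $F$ is injective, this vector is determined by $x_{\mathcal H}$ and $f(x)$. ∎

### 5.2. Performance Against Eavesdropping Attacks

As in [1], let the agents share one real parameter that is hidden from the eavesdropper.

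**Corollary 1.** *Suppose that the agents share an independent uniform $\sigma\in[0,1]$ unknown to the eavesdropper. Then both algorithms can be run so that the eavesdropper's observations have the same law for all $x$. Theorems 1 and 2 remain valid.*

*Proof.* Each message can be written as a bit string whose length, finite or infinite, is fixed in advance. Assign disjoint sets of binary digits of $\sigma$ to the messages and use them as one-time pads. The eavesdropper sees independent fair bits. A coalition's view is a function of its former view and the independent variable $\sigma$. ∎

### 5.3. Rules with Finitely Many Values

For rules with finitely many values, approximability is also necessary, in a piecewise form.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let links be real-valued, and let $f$ be a Borel rule with finitely many values. The following are equivalent.*

i) *Some exact algorithm is perfectly private against each single agent.*

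ii) *For each agent $c$, the set $\mathcal X_c$ has a countable Borel partition such that $f$ is approximable when $x_c$ is restricted to any one part.*

iii) *Some exact algorithm is perfectly private against every coalition of at most $t$ agents.*

*Moreover, if some exact algorithm has leakage below $1/(2N)$ against each single agent, then every level set of $f$ is a countable union of boxes.*

*Proof.* Clearly iii) implies i).

*ii) implies iii).* Take $p$ large enough to code the values of $f$ by nonzero elements of $\mathbb Z_p$. For an agent $c$ and a part $P$, consider the function equal to the code of $f(x)$ when $x_c\in P$, and to $0$ otherwise. It is the output of a scheme: agent $c$ announces whether $x_c\in P$, and a fine approximation of $f$ is rounded to the nearest value.

Evaluate these countably many schemes in parallel by Protocol 2, each with its own $c$ as the only recipient. Every agent learns $f(x)$ in finite time. The outputs delivered to $c$ are functions of $x_c$ and $f(x)$, so Lemma 3 gives perfect privacy.

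*i) implies ii).* We use Novikov's separation theorem [18, Theorem 28.5]: countably many analytic sets with empty intersection have Borel supersets with empty intersection. It gives the following selection principle. Suppose that for each $x_i$ there is an integer $n$ such that a given Borel condition on $(n,x)$ holds for all $x_{-i}$. Then $n$ can be chosen as a Borel function of $x_i$. Indeed, the set of $x_i$ at which $n$ fails is analytic, and we take the least $n$ whose Borel superset omits $x_i$.

Regard seeds and messages as infinite bit strings. By privacy, for fixed $x_i$ the view of agent $i$ has only finitely many possible laws, one for each value of $f$.

Fix $c$, and let $\hat z(K)$ be $z_c(K)$ rounded to the nearest value of $f$. For each $x_c$ there is a $K$ such that $\Pr(\hat z(K)\ne f(x))\le1/4$ for all $x_{-c}$. Choose $K$ in a Borel way. Its level sets are the parts. Fix one part, and put $\varepsilon=1/(8(NK+1))$.

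Consider finitely many bits sent by agent $i$ in iteration $s$. A *sketch* of them is a prediction computed from finitely many bits of $\omega_i$ and of the messages that $i$ received before iteration $s$. There are countably many sketches. Functions of finitely many bits are dense in $L^1$ of any finite measure on bit strings. Applying this to the sum of the possible laws shows that, for each $x_i$, some sketch errs with probability at most $\varepsilon$ for all $x_{-i}$. Choose it in a Borel way. Agent $c$ has such a sketch for $\hat z(K)$ too.

Now run the algorithm backwards. In the first round of a scheme, agent $c$ announces its sketch of $\hat z(K)$. Then, for $s=K,\dots,1$, each agent announces a sketch of those of its iteration-$s$ bits that occur in the sketches announced so far.

Composing the sketches gives a function of finitely many seed bits. It equals $\hat z(K)$ whenever no sketch errs on the true execution. It therefore equals $f(x)$ with probability at least $1-\frac14-\frac18>\frac12$. Its most likely value is thus $f(x)$, and this value is determined by the announcements. We have a $(K+1)$-round scheme for $f$ on the given part.

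*The last assertion.* Let the leakage be at most $\delta<1/(2N)$. For each agent $i$ and each attainable pair $(x_i,f(x))$, fix one reference input with that pair. Choose $K$ and the sketches to be accurate for the reference laws, with error bounds summing to less than $\frac12-N\delta$. Agent $c$ announces $K$ first.

For fixed $x$, the event that one of agent $i$'s sketches errs is an event in its view. For $i=c$ we include the event $\hat z(K)\ne f(x)$. The probability of this event exceeds its reference probability by at most $\delta$. So the total error is below $\frac12$, and the announcements again determine $f(x)$. There are countably many sequences of announcements, and the inputs that produce any one of them form a box. No measurability of the choices is needed here. ∎

### 5.4. The Limit of Digital Links

Algorithm 1 uses every digit of its messages. We now show why infinite precision is needed: over digital links, perfect privacy requires an agent's influence on the result to be locally determined by its own value and the result.

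**Lemma 4.** *Let $f$ be smooth. Suppose that an exact algorithm is perfectly private against agent $i$, and that the outgoing links of $i$ are digital. Write $y=x_{-i}$, and let $w$ be a coordinate of $x_i$. At every point where $D_yf$ has rank $m$,*
$$\ker D_yf\subseteq\ker D_y(\partial_wf).\tag{4}$$

*Proof.* Freeze the other coordinates of $x_i$. Take a small interval $I$ and a small ball $O$ around the point, such that $D_yf$ has rank $m$ near the closure of $I\times O$. By orthogonal projection, any given kernel vector extends to a smooth field $v(w,y)$ with $D_yf\,v=0$. For $\chi\in C_c^\infty(O)$, put
$$\Lambda(w,y)=\operatorname{div}_y\big(\chi(y)v(w,y)\big).$$
Run the algorithm with $(W,Y)$ uniform on $I\times O$.

*Step 1: privacy.* Integration by parts gives $\int\psi(f(w,y))\Lambda(w,y)\,dy=0$ for smooth $\psi$. So the image of the signed measure $\Lambda(w,y)\,dy$ under $f(w,\cdot)$ is zero, and the identity holds for bounded Borel $\psi$.

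By privacy, the expectation of a bounded function of the view, at input $(w,y)$, is constant on the level sets of $f(w,\cdot)$. It is a Borel function of $f(w,y)$, since a submersion has local sections. Therefore
$$\mathbb E[\Lambda(W,Y)\mid\mathcal I_{\{i\}}]=0.\tag{5}$$

*Step 2: resampling.* Let $R_k$ consist of $\omega_i$, the integer $\lfloor2^kW\rfloor$, and all messages sent and received by $i$ up to iteration $k$. For a record $r$, let $E(r)$ be the set of $w\in I$ that give the recorded integer and that, with the recorded seed and incoming messages, produce the recorded outgoing messages.

Fix $y$ and all seeds. The outgoing messages of $i$ then determine its incoming messages, so $w\mapsto R_k$ takes countably many values. By induction over the iterations, the preimage of an attained value $r$ is exactly $E(r)$. Hence, given $(R_k,Y)$, the variable $W$ is uniform on $E(R_k)$, which almost surely has positive length.

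Draw $W'$ uniformly from $E(R_k)$, independently of everything else given $R_k$. Then $0<|W'-W|\le2^{-k}$ almost surely. Exchanging $W$ and $W'$ preserves the law of $(W,W',R_k,Y)$. From (5), and then from this symmetry,
$$\mathbb E[\Lambda(W,Y)\mid W,W',R_k]=0=\mathbb E[\Lambda(W',Y)\mid W,W',R_k].$$

*Step 3: exactness.* The estimate $z_i(k)$ is a function of $(W,R_k)$. For bounded continuous $\Psi$ it follows that
$$\mathbb E\Big[\Psi(W,z_i(k))\,\frac{\Lambda(W',Y)-\Lambda(W,Y)}{W'-W}\Big]=0.$$
The quotient is bounded and differs from $\partial_w\Lambda(W,Y)$ by $\mathcal O(2^{-k})$. Letting $k\to\infty$ gives
$$\mathbb E\big[\Psi(W,f(W,Y))\,\partial_w\Lambda(W,Y)\big]=0.$$

Take $\Psi(w,z)=\rho(w)z_\alpha$ on the bounded set of attained values, with $\rho\in C_c(I)$, and integrate by parts in $y$. This gives $\iint\rho\,\chi\,D_yf_\alpha\,\partial_wv=0$. Since $\rho$, $\chi$ and $\alpha$ are arbitrary, $D_yf\,\partial_wv=0$. Differentiating $D_yf\,v=0$ in $w$ now yields $D_y(\partial_wf)\,v=0$. ∎

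**Definition 3.** A point $x^*$ is *redundant* for $f$ if, for each $i$, the other agents contain two disjoint groups $\mathcal S,\mathcal S'$ such that $D_{\mathcal S}f(x^*)$ and $D_{\mathcal S'}f(x^*)$ both have rank $m$.

**Theorem 4.** *Let $f$ be smooth and let $x^*$ be redundant. The following are equivalent.*

i) *On some open box around $x^*$, and on some network, an exact algorithm with digital links is perfectly private against each single agent. The seeds may be correlated.*

ii) *On some open box around $x^*$, the rule $f$ is a generalized average.*

iii) *On some open box around $x^*$, every strongly connected network has an exact algorithm with digital links that is perfectly private against all non-separating coalitions.*

*If $d=m=1$, $N\ge3$, the $\mathcal X_i$ are intervals and all first partial derivatives of $f$ are positive, then the equivalence holds with the whole of $\mathcal X$ in place of the boxes.*

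*Proof.* See Appendix A. ∎

**Remark 2.** Redundancy is typical in large networks. Suppose that the $\mathcal X_i$ are equal and connected, $f$ is real-analytic and symmetric in the agents, $Df$ has rank $m$ somewhere, and $N\ge2m+1$. Outside a null set, the rank of $D_{\mathcal S}f$ depends only on $|\mathcal S|$. By submodularity it is concave in $|\mathcal S|$, so it grows by at least one per agent until it reaches $m$. Any $m$ agents therefore have rank $m$, and almost every point is redundant.

**Remark 3.** Theorem 4 concerns zero leakage and does not by itself exclude small positive leakage. Corollary 3 shows that on an unbounded range the gap between the two kinds of links can be a constant.

## 6. Examples

The following examples illustrate the three characterizations. Throughout, $N\ge3$ and Assumptions 1 and 2 hold.

### 6.1. Variance and Threshold Tests

Let $\bar x$ be the mean of scalar values. The variance $f=\frac1N\sum_i(x_i-\bar x)^2$ is continuous, so over real-valued links it can be computed without any further disclosure about $\bar x$.

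Over digital links this is impossible. Where $x_2\ne x_3$, moving $(x_2,x_3)$ in the direction $(x_3-\bar x,\bar x-x_2)$ preserves $f$ to first order but changes $\partial_1f=2(x_1-\bar x)/N$, contrary to (4). The pair of mean and variance is a generalized average, so it is privately computable over digital links.

**Corollary 2.** *Every exact algorithm for $\mathbf 1\{\bar x\ge0\}$ on $(-1,1)^N$ has leakage at least $1/(2N)$ against some single agent, even over real-valued links.*

*Proof.* A box inside $\{\bar x\ge0\}$ contains at most one point with $\bar x=0$, because the coordinatewise minimum of two such points has negative mean. There are uncountably many such points. Apply the last assertion of Theorem 3. ∎

### 6.2. Push-Sum with Confidential Weights

If push-sum starts from private pairs $x_i=(a_i,w_i)\in\mathbb R\times(0,\infty)$, its limit is $f=\sum_ia_i/\sum_iw_i$.

**Corollary 3.** *Over real-valued links, this rule has an exact algorithm with zero leakage against any $t$ agents. Over digital links, every exact algorithm has leakage at least $1/(4N)$ against some single agent.*

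*Proof.* The first claim follows from Theorems 1 and 2. For the second, suppose that the leakage is at most $\delta<1/(4N)$. Let $x^z$ be the input in which every pair is $(z,1)$, and let $\hat x^z=((Nz,1),(0,1),\dots,(0,1))$.

Let $f(x)=z$ and $j\ne1$. By adjusting a third agent, we find $x'$ with $x'_1=x_1$, $x'_j=(z,1)$ and $f(x')=z$. The traffic between agents $1$ and $j$ belongs to both views, so its laws under $x$ and $x^z$ are within $2\delta$. If $x_3=(0,1)$, then the laws of agent 3's view under $x$ and $\hat x^z$ are within $\delta$.

Let $z$ be uniform on $[0,3]$. Choose $K$, and then $b$, so that each of the following $N$ events has probability at most $\varepsilon$:

- under $\hat x^z$, we have $|z_3(K)-z|>0.1$;
- for a given $j\ne1$, under $x^z$, agents $1$ and $j$ exchange more than $b$ bits in $K$ iterations.

Now let two players hold distinct positive integers $n_1$ and $n_2$. They set $w_1=N10^{n_1}$ and $w_2=N10^{n_2}$, and draw $a_1/w_1$ uniformly from $[2,3]$ and $a_2/w_2$ uniformly from $[0,1]$. All other pairs are $(0,1)$.

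The larger weight exceeds $0.9$ of the total. Hence $f\in[0,3]$ has density below $4/3$. Also $f\ge1.8$ if $n_1>n_2$, and $f\le1.3$ otherwise.

The first player simulates agent 1 and the second simulates the rest, using public coins for the seeds. They stop after $K$ iterations, or when a bit limit would be exceeded, and compare $z_3(K)$ with $1.5$. This compares arbitrary distinct integers with bounded communication. For small $\varepsilon$ its error is at most $(2N-1)\delta+4N\varepsilon<1/2$. But comparing $n$-bit integers with public coins and any fixed error below $1/2$ requires $\Omega(\log n)$ bits [19], and distinctness can be ensured by appending one bit. This is a contradiction. ∎

## 7. Conclusion

With an honest majority and sufficient connectivity, real-valued links allow every continuous rule to be reached exactly and with perfect privacy, whatever the range of the initial values. Over digital links, the only smooth rules that keep this guarantee near redundant points are generalized averages.

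Three questions remain open: the characterization of arbitrary Borel rules over real-valued links, the case of points that are not redundant, and the classification of rules that admit small leakage over digital links on an unbounded range.

## Appendix A. Proof of Theorem 4

Theorems 1 and 2 show that ii) implies iii). Taking the complete network shows that iii) implies i).

Assume i). For scalar rules, passing from (4) to an additive form is a classical separability argument [20, 21]. We give a proof for all $m$. Neighborhoods of $x^*$ and $z^*=f(x^*)$ are shrunk as needed.

By redundancy, $x\mapsto(x_i,f(x))$ is a submersion near $x^*$. By Lemma 4, $D_{\{i\}}f$ is constant on its local fibers. Hence
$$D_{\{i\}}f(x)=\Xi_i(x_i,f(x))$$
for a smooth matrix function $\Xi_i$. For fixed $x_i$, each column of $\Xi_i(x_i,\cdot)$ is a vector field near $z^*$. Call these the *fields of agent $i$*.

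*Fields of different agents commute.* Let $\xi$ and $\eta$ be columns of $\Xi_i$ and $\Xi_j$, with $i\ne j$. Equality of mixed partial derivatives of $f$ gives $(D_z\xi)\eta=(D_z\eta)\xi$ at $z=f(x)$. One of the two groups associated with $i$ omits $j$, so $x\mapsto(x_i,x_j,f(x))$ is a submersion. Thus $[\xi,\eta]=0$ for all $(x_i,x_j,z)$ near $(x_i^*,x_j^*,z^*)$.

*Fields of the same agent commute.* Fix $i$ and its groups $\mathcal S,\mathcal S'$. Choose a frame $Z_1,\dots,Z_m$ among the fields of $\mathcal S$, and a frame $Z'_1,\dots,Z'_m$ among those of $\mathcal S'$. Write a field of agent $i$ as $\xi=\sum_\alpha b_\alpha(z)Z_\alpha$. Then
$$0=[Z'_\beta,\xi]=\sum_\alpha(Z'_\beta b_\alpha)Z_\alpha\qquad\text{for all }\beta,$$
so the $b_\alpha$ are constant. Thus $\xi$ is a constant combination of fields of other agents, and it commutes with every field of agent $i$.

*The additive form.* All the fields now commute. In particular, there are local coordinates $\zeta$ near $z^*$ with $Z_\alpha=\partial/\partial\zeta_\alpha$. Every field commutes with these, so it is constant in the coordinates $\zeta$. Hence $D_{\{i\}}(\zeta\circ f)$ depends only on $x_i$, for each $i$. On a product of small balls this gives $\zeta\circ f=\sum_ig_i(x_i)$, which is ii) with $F=\zeta^{-1}$.

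*The global scalar case.* Every point is redundant, since $N\ge3$ and the partial derivatives are positive. If i) holds on $\mathcal X$, the local result shows that $\partial_if/\partial_jf$ has zero derivative in every third variable. It is therefore a function $q_{ij}(x_i,x_j)$ on all of $\mathcal X$, and $q_{ij}=q_{il}q_{lj}$ for distinct $i,j,l$.

Fix $x^0\in\mathcal X$ and put $\gamma_i(x_i)=q_{il}(x_i,x^0_l)\,\partial_lf(x^0)$. By the last identity, this does not depend on $l\ne i$, and $q_{ij}=\gamma_i/\gamma_j$. Let $g_i$ be a primitive of $\gamma_i$.

In the coordinates $u_i=g_i(x_i)$, the domain is a product of intervals, and all partial derivatives of $f$ are equal and positive. The slices on which $\sum_iu_i$ is constant are convex. Hence $f=F(\sum_iu_i)$ with $F$ smooth and $F'>0$, so $f$ is a generalized average on $\mathcal X$. The other two implications are unchanged. ∎
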